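# Approximating the Label Propagation Operator on Signed Graphs Beyond the Monte Carlo Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The label propagation operator of a signed graph records the influence of every labeled node on every unlabeled node. Sun and Zhang recently approximated its entries to additive error $\epsilon$ by importance sampling of signed spanning forests. Their running time grows as $\epsilon^{-2}$ and can be exponential in the size of the graph. For a graph with $m$ edges and $n$ unlabeled nodes, we approximate all entries simultaneously in time $\widetilde O(m+\sqrt{mn}/\epsilon)$. When the weights are $\pm1$, we also obtain $\widetilde O(m+n/\epsilon^{4/3})$. Neither bound depends on negative cycles, absorption times or the number of labeled nodes. These results also improve on the bounds $\widetilde O(m+n/\epsilon^2)$ and $\widetilde O(m/\epsilon)$ that follow from the fastest known tree samplers and from sketched Laplacian solves. Our algorithm corrects a coarse forest estimate with a small sketch of its error. For unit weights, the sketch is computed by a new solver that has a pointwise error guarantee and needs only a sample of the edges. The running time is optimal up to logarithmic factors on sparse graphs, and on unit-weight graphs whenever $\epsilon\ge(n/m)^{3/4}$.

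## 1 Introduction

In semi-supervised learning and in leader-follower opinion dynamics, a set $V_L$ of nodes holds fixed values, and each node of the remaining set $V_U$ takes a weighted average of its neighbors [23, 22]. On a signed graph, a negative edge reverses the value it transmits. The equilibrium is a linear function of the fixed values, given by the label propagation operator $Q=-L_{U,U}^{-1}L_{U,L}$, where $L$ is the signed Laplacian. Although $Q$ is usually dense, each row has $\ell_1$ norm at most one, so sparse entrywise approximations exist. We ask how quickly one can be found.

Write $n=|V_U|$ and $m=|E|$. Sun and Zhang [18, Theorems 4.5 and 4.8] estimate each entry to error $\epsilon$, with failure probability $\delta$, in expected time

$$O\Big(m+(\alpha/\beta)^2\,\epsilon^{-2}\log(1/\delta)\,\mathrm{Tr}\big((I-P_{UU})^{-1}\big)\Big).$$

Here $P$ is the transition matrix of the random walk, and $\alpha$ and $\beta$ are the largest and the mean importance weight of a sampled forest. The trace is at least $n$, and is $\Theta(n^2)$ on a path. The ratio $\alpha/\beta$ can be exponential. For example, attach $k$ disjoint negative triangles to a labeled node by one edge each. Each triangle has three tree configurations of importance weight one and two oriented cycles of importance weight two, so $\alpha/\beta=(10/7)^k$.

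Existing tools can remove both factors, as Section 2 explains. They leave a choice between $\epsilon^{-2}$ samples per node and $\epsilon^{-1}$ linear solves on the whole graph. We improve on both options.

Table 1: Time to approximate $Q$ entrywise, up to logarithmic factors.

| Method | Time | At $m=n^{3/2}$, $\epsilon=n^{-3/8}$ |
|---|---|---|
| MultiTreeQ [18] | $m+(\alpha/\beta)^2\,\mathrm{Tr}((I-P_{UU})^{-1})/\epsilon^2$ | can be exponential |
| Sketched solves, from [5, 8, 16, 19] | $m/\epsilon$ | $n^{1.875}$ |
| Fast tree sampling, from [1, 8] | $m+n/\epsilon^2$ | $n^{1.75}$ |
| **Theorem 4.7, general weights** | $m+\sqrt{mn}/\epsilon$ | $n^{1.625}$ |
| **Theorem 4.7, weights $\pm1$** | $m+\min\{\sqrt{mn}/\epsilon,\ n/\epsilon^{4/3}\}$ | $n^{1.5}$ |

This paper makes three contributions.

- We show that $N$ sampled forests and $B$ linear solves together give error $O(1/\sqrt{NB})$. This yields the algorithm SketchTreeQ and the bound for general weights.
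- For unit weights, we give a solver whose cost after preprocessing is governed by a resistance-weighted energy of the solution. We prove that the columns of $Q$ have small total energy, which yields the exponent $4/3$.
- We prove a lower bound of $\Omega(m+n/\epsilon)$. We also show that any exponent below $4/3$ would multiply random matrices to vanishing relative error in truly subcubic time.

## 2 Related Work

Three lines of research are relevant to our results.

**Sampling the operator.** On unsigned graphs, $Q_{ij}$ is an absorption probability [23]. It is also the probability that $j$ is the root of $i$ in a random spanning forest [21, 12]. For signed graphs, Zhou et al. [22] use truncated signed walks. The closest work is that of Sun and Zhang [18], who use forests that may contain negative cycles. The same factor $(\alpha/\beta)^2$ appears in recent work on the signed forest matrix [17]. Gremban's double cover [8] eliminates signs, and the tree sampler of Anari, Liu and Vuong [1] then gives time $\widetilde O(m+n/\epsilon^2)$. We regard this consequence as known.

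**Sketching the labels.** Sarlós et al. [14] propagate sketches to compute personalized PageRank, and Talukdar and Cohen [19] do so for label propagation. Combining a heavy-hitter sketch [5] with the double cover and a fast solver [16] gives time $\widetilde O(m/\epsilon)$, which we also regard as known. We use CountSketch [4] and subtract a current estimate before decoding, a familiar step in sparse recovery [7]. Our gain comes from taking that estimate from random forests. Multiplicative approximation of all entries of an inverse is a more demanding task, for which Ghadiri, Nguyen and Yang [6] obtain time $\widetilde O(mn)$.

**Sampling inside expanders.** Centering a vector on each part of an expander decomposition and then sampling edges is an idea from spectral sketching [2, 9]. Van den Brand et al. [3] use it to sample edges by potential difference, and our sampled matrix-vector product follows these works. The new ingredients are sampling rates based on resistance to the labeled set, the energy bound for $Q$, and the pointwise analysis of the resulting iteration. That analysis uses a concave function of a Green function as a weight, as in the supersolution method for Hardy inequalities [10].

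## 3 Preliminaries

This section fixes notation, removes the signs, and states the results we cite.

### 3.1 Graph and Matrix Definitions

Let $G=(V,E)$ be a simple undirected graph with signed weight matrix $W$, and let $V=V_U\cup V_L$. The degree matrix $D$ has entries $D_{uu}=\sum_v|W_{uv}|$, and $L=D-W$. We write

$$M=L_{U,U},\qquad Q=M^{-1}W_{U,L}.$$

Components without a labeled node contribute only zero rows to $Q$, and isolated labeled nodes contribute zero columns. We discard both. Then $M$ is positive definite, $n\le m$ and $|V|\le 2m$.

We write $Q_i$ for row $i$ of $Q$, $e_i$ for a standard basis vector, and $\|z\|_M^2=z^\top Mz$. Arithmetic operations have unit cost. The notation $\widetilde O$ hides factors polylogarithmic in $m$, $1/\epsilon$, $1/\delta$ and the ratio of the largest to the smallest absolute edge weight. A matrix is output as a list of its nonzero entries.

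### 3.2 The Double Cover

The double cover [8] has nodes $(v,+)$ and $(v,-)$ for each $v\in V$, both labeled if $v$ is. An edge $\{u,v\}$ of sign $s$ becomes two edges $\{(u,+),(v,s)\}$ and $\{(u,-),(v,-s)\}$, each of weight $|W_{uv}|$.

**Lemma 3.1.** *The operator $Q'$ of the double cover satisfies $Q_{ij}=Q'_{(i,+),(j,+)}-Q'_{(i,-),(j,+)}$.*

*Proof.* Paths to $V_L$ lift to the cover, so $Q'$ is defined. Let $f$ be the harmonic extension of the indicator of $(j,+)$, and put $x_v=f(v,+)-f(v,-)$. Then $x=e_j$ on $V_L$. For $u\in V_U$, subtracting the equations at $(u,+)$ and $(u,-)$ gives $D_{uu}x_u=\sum_vW_{uv}x_v$. Hence $x=Qe_j$ on $V_U$. □

The cover is simple, doubles $m$ and $n$, and has unit weights when $G$ has weights $\pm1$. It suffices to approximate $Q'$ to error $\epsilon/2$. **Outside Section 5 and the statement of Theorem 4.7, we therefore assume that all weights are positive.** Each row of $Q$ is then a probability distribution.

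### 3.3 Effective Resistance

Contract $V_L$ to one ground node $\partial$, merging parallel edges, and extend vectors on $V_U$ by $z_\partial=0$. Then $M$ is the grounded Laplacian of a connected graph $G_\partial$. Define

$$R_u=(M^{-1})_{uu}=\max_{z\ne0}\frac{z_u^2}{\|z\|_M^2},\qquad R_{uv}=(e_u-e_v)^\top M^{-1}(e_u-e_v)=\max_{z\ne0}\frac{(z_u-z_v)^2}{\|z\|_M^2}.$$

If $G$ has unit weights, then $R_u\le n$.

**Lemma 3.2.** *For all $i,u,v\in V_U$,*

$$0\le(M^{-1})_{iu}\le R_u,\qquad |(M^{-1})_{iu}-(M^{-1})_{iv}|\le R_{uv},\qquad |R_u-R_v|\le R_{uv}.$$

*Proof.* The vectors $M^{-1}e_u$ and $M^{-1}(e_u-e_v)$ are the potentials of unit currents from $u$ to $\partial$ and from $u$ to $v$. Both vanish at $\partial$. By the maximum principle, each lies between its values at the sink and the source. This gives the first two claims. They imply $R_u\le(M^{-1})_{uv}+R_{uv}\le R_v+R_{uv}$, which gives the third. □

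### 3.4 Algorithmic Tools

We use four published results, stated for a graph with $n'$ nodes and $m'$ edges. The graph is connected and weighted in the first three.

- **(T1) Tree sampling** [1, Corollary 6]. For any constant $c$, one can draw $N$ independent spanning trees in time $\widetilde O(m'+Nn')$. Each is within total variation distance $(n')^{-c}$ of the law proportional to the product of edge weights.
- **(T2) Laplacian solving** [16, 11]. Let $A$ be a grounded Laplacian of the graph. A preconditioner can be built in randomized time $\widetilde O(m')$. Given it, for every $b$ and $\mu\in(0,1/2)$, one can deterministically find $x$ with $\|x-A^{-1}b\|_A\le\mu\|A^{-1}b\|_A$ in time $\widetilde O(m'\log(1/\mu))$.
- **(T3) Sparsification** [15]. In time $\widetilde O(m'/\theta^2)$, one can find a reweighted subgraph with $\widetilde O(n'/\theta^2)$ edges whose Laplacian quadratic form is within a factor $1\pm\theta$ of the original. The resistances from one node to all others can be overestimated within a factor two in time $\widetilde O(m')$.
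- **(T4) Expander decomposition** [13, Theorem 1.2]. Given an unweighted graph and $\phi\in(0,1)$, one can with high probability partition the nodes in time $O(m'\log^4m'/\phi)$, cutting $O(\phi m'\log^3m')$ edges. For every part $C$ and $A\subset C$, at least $\phi\min\{\mathrm{vol}(A),\mathrm{vol}(C\setminus A)\}$ edges join $A$ to $C\setminus A$. Volumes are measured by degrees in the input graph.

The failure probabilities in (T2) and (T3) can be made any inverse polynomial in $2m$ at logarithmic cost.

## 4 Forest and Sketch Approximation Framework

The average of $N$ forests has error about $1/\sqrt N$ in a single entry. The error of an entire row, in Euclidean norm, is also at most about $1/\sqrt N$. Hashing the row into $B$ buckets therefore recovers each coordinate of the error to accuracy $1/\sqrt{NB}$, and each bucket costs one linear solve shared by all rows. We first make this precise and then reduce the cost of the solves.

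### 4.1 The Forest Estimate

Call a random matrix $F$ an *$N$-sample estimate* if each row $F_i$ is the empirical distribution of $N$ independent draws from $Q_i$. Different rows may be dependent. Such a matrix has at most $nN$ nonzeros, and

$$\mathbb E\|F_i-Q_i\|_2^2=\frac1N\sum_jQ_{ij}(1-Q_{ij})\le\frac1N.\tag{1}$$

**Lemma 4.1.** *An $N$-sample estimate can be generated, up to total variation distance $0.01$, in time $\widetilde O(m+nN)$.*

*Proof.* Put $w_u=\sum_{j\in V_L}W_{uj}$. After computing prefix sums, we can draw $j$ with probability $W_{uj}/w_u$ in logarithmic time.

Suppose $N<n^2$. Draw $N$ spanning trees of $G_\partial$ by (T1) with $c=10$. The total variation error is at most $n^2/(n+1)^{10}<0.01$. Replace each tree edge $\{u,\partial\}$ by $\{u,j\}$, with $j$ drawn as above, and find every node's root by a traversal. In an exact sample, the path from $i$ to $\partial$ is distributed as a loop-erased random walk [21]. Loop erasure preserves the absorbing step, so the root of $i$ has law $Q_i$.

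Suppose $N\ge n^2$. Invert $M$ in time $O(n^3)=O(nN)$. To draw from $Q_i$, choose $u$ with probability $(M^{-1})_{iu}w_u$ and then choose $j$ as above. □

### 4.2 Residual Estimator and Error Guarantee

For each $j\in V_L$, choose a uniform bucket $\pi(j)\in\{1,\dots,B\}$ and a uniform sign $s_j$. All choices are independent of one another and of $F$. Define $S\in\mathbb R^{V_L\times B}$ by $S_{jb}=s_j\mathbb I(\pi(j)=b)$. Given an approximation $X$ of $QS$, set

$$Y_{ij}=F_{ij}+s_j(X-FS)_{i,\pi(j)},\qquad \widehat Q_{ij}=Y_{ij}\,\mathbb I(F_{ij}>0).\tag{2}$$

Only the support of $F$ is evaluated, so computing $\widehat Q$ from $F$, $S$ and $X$ takes time $O(nN+nB)$.

**Theorem 4.2.** *Let $F$ be an $N$-sample estimate, with $B\le2/\epsilon$ and $NB\ge64/\epsilon^2$. Suppose that, conditionally on $F$ and $S$, every entry of $X-QS$ has second moment at most $(\epsilon/8)^2$. Then $\mathbb P(|\widehat Q_{ij}-Q_{ij}|>\epsilon)\le0.13$ for every $i,j$.*

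*Proof.* We have

$$Y_{ij}-Q_{ij}=\sum_{k\ne j}s_js_k\,\mathbb I(\pi(k)=\pi(j))\,(Q-F)_{ik}+s_j(X-QS)_{i,\pi(j)}.$$

The random signs cancel the cross terms in the second moment of the sum. By (1), that moment is at most $1/(NB)\le(\epsilon/8)^2$. Each of the two terms therefore exceeds $\epsilon/2$ in absolute value with probability at most $1/16$.

Setting an entry to zero causes an error above $\epsilon$ only if $Q_{ij}>\epsilon$ and $F_{ij}=0$. This has probability at most $e^{-N\epsilon}\le e^{-32}$. □

### 4.3 A Sampled Solver for Unit Weights

Throughout this subsection, all weights equal one. Computing $QS$ by (T2) reads all $m$ edges for each of the $B$ columns. To avoid this, we separate the dense parts of the graph. Proofs omitted here are in Appendix A.

For a subgraph $H$ on unlabeled nodes, let $L_H$ be its Laplacian and $d_H$ its degree function. Put $\mathcal E_H(z)=z^\top L_Hz$, and let $\bar z_H$ be the $d_H$-weighted mean of $z$.

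**Lemma 4.3.** *Let $K\ge1$ be an integer. In time $\widetilde O(m)$, with probability at least $0.999$, one can partition the edges inside $V_U$ into a set $E_0$ of size $\widetilde O(nK)$ and a family $\mathcal H$ of connected graphs with $\sum_{H\in\mathcal H}|V(H)|=\widetilde O(n)$. Each $H\in\mathcal H$ has minimum degree at least $K$ and satisfies*

$$\sum_{v\in V(H)}d_H(v)(z_v-\bar z_H)^2\le\lambda^{-1}\mathcal E_H(z)\quad\text{for all }z,\tag{3}$$

*where $\lambda^{-1}=\widetilde O(1)$.*

Put $r=2/(\lambda K)$. For $u,v\in V(H)$, inequality (3) gives $(z_u-z_v)^2\le r\,\mathcal E_H(z)$. Since $\sum_HL_H\preceq M$, it follows that

$$R_{uv}\le r\qquad(u,v\in V(H)).\tag{4}$$

**Definition 4.4 (Resistance-weighted energy).** For each $H\in\mathcal H$, choose a node $v\in V(H)$ and an estimate $\widehat R\in[R_v,2R_v]$ from (T3). Set $\rho_H=\widehat R+2r$ and

$$\Psi(z)=\sum_{H\in\mathcal H}\rho_H\,\mathcal E_H(z).$$

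By Lemma 3.2 and (4),

$$R_u+r\le\rho_H\le4(R_u+r)\qquad(u\in V(H)).\tag{5}$$

Although $\rho_H$ can be large, the operator varies little on the parts where this happens.

**Lemma 4.5.** $\displaystyle\sum_{j\in V_L}\Psi(Qe_j)\le2|\mathcal H|+8rn=\widetilde O(n/K).$

*Proof.* Put $\mathcal E_H(Q)=\sum_j\mathcal E_H(Qe_j)=\sum_{\{u,v\}\in E(H)}\|Q_u-Q_v\|_2^2$. Since $W_{uj}\in\{0,1\}$,

$$\sum_H\mathcal E_H(Q)\le\mathrm{Tr}(Q^\top MQ)=\sum_{u\in V_U}\sum_{j\in V_L}Q_{uj}W_{uj}\le n.\tag{6}$$

We also need a local bound. Extend the rows of $Q$ by $Q_j=e_j^\top$ for $j\in V_L$. The function $\psi_v=1-\|Q_v\|_2^2$ then vanishes on $V_L$. For $u\in V_U$ we have $\sum_{v\sim u}(Q_v-Q_u)=0$, and so

$$\sum_{v\sim u}\|Q_v-Q_u\|_2^2=\sum_{v\sim u}\big(\|Q_v\|_2^2-\|Q_u\|_2^2\big)=(M\psi)_u.$$

Multiplying by $M^{-1}$ gives, for every $i\in V_U$,

$$\sum_{u\in V_U}(M^{-1})_{iu}\sum_{v\sim u}\|Q_v-Q_u\|_2^2=\psi_i\le1.$$

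All terms are nonnegative. Take $i\in V(H)$. Lemma 3.2 and (4) give $(M^{-1})_{iu}\ge R_i-r$ for $u\in V(H)$, so $2(R_i-r)\mathcal E_H(Q)\le1$. By (5), $\rho_H\le4(R_i-r)+8r$, and therefore

$$\rho_H\,\mathcal E_H(Q)\le2+8r\,\mathcal E_H(Q).$$

Sum over $H$ and apply (6). Each $H$ has more than $K$ nodes, so $|\mathcal H|=\widetilde O(n/K)$. □

The next theorem shows that $\Psi$ controls the cost of a pointwise accurate solve.

**Theorem 4.6.** *For any integer $K\ge1$, there is a preprocessing step that takes time $\widetilde O(m)$, succeeds with probability at least $0.99$, and fixes $\mathcal H$ and $\Psi$ as above. After it succeeds, the following holds. Given the vector $b=W_{U,L}y$ for some $\|y\|_\infty\le1$, and $\gamma\in(0,1)$, one can compute a random vector $\widehat x$ with*

$$\mathbb E\big(\widehat x_i-(Qy)_i\big)^2\le\gamma^2\quad\text{for every }i\in V_U$$

*in expected time $\widetilde O(nK+\Psi(Qy)/\gamma^2)$. Here $\widetilde O$ also hides powers of $\log(1/\gamma)$.*

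The solver is a preconditioned iteration that draws fresh edge samples for each product with $M$. Convergence in the energy norm would not suffice, because that norm adds up the errors at all nodes. The proof instead shows that the iteration contracts in a seminorm weighted by the Green function of $i$. The same iteration does so for every $i$.

### 4.4 Algorithm and Running Time

Algorithm 1 combines these steps. It has a *general mode* and, for unit weights, a *sampled mode*. For a signed graph, we run it on the double cover with error $\epsilon/2$ and apply Lemma 3.1.

> **Algorithm 1: SketchTreeQ**
>
> **Input:** a positively weighted graph, the labeled set $V_L$, parameters $\epsilon,\delta$, and a mode.
>
> 1. In general mode, set $B=\lceil\sqrt{n/m}/\epsilon\rceil$. In sampled mode, set $B=K=\lceil\epsilon^{-2/3}\rceil$. Set $N=\lceil64/(B\epsilon^2)\rceil$.
> 2. Let $k$ be the least odd integer above $8\ln(2m^2/\delta)$. Run $k$ independent trials:
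>    - (a) Generate $F$ by Lemma 4.1.
>    - (b) Draw $S$ and form $W_{U,L}S$.
>    - (c) Solve $MX=W_{U,L}S$ column by column. In general mode, use (T2) with entrywise error $\epsilon/8$. In sampled mode, use Theorem 4.6 with $\gamma=\epsilon/8$. Preprocess once per trial.
>    - (d) Form the estimate (2).
> 3. Return the entrywise median of the $k$ estimates, counting absent entries as zero.

**Theorem 4.7 (Main theorem).** *Let $G$ be a signed graph with $m$ edges and $n$ unlabeled nodes, and let $\epsilon,\delta\in(0,1/2)$. With probability at least $1-\delta$, SketchTreeQ returns a sparse matrix $\widehat Q$ with $\max_{i,j}|\widehat Q_{ij}-Q_{ij}|\le\epsilon$. It can be implemented in time*

$$\widetilde O\big(m+\sqrt{mn}/\epsilon\big).$$

*If all weights are $\pm1$, it can be implemented in time*

$$\widetilde O\big(m+\min\{\sqrt{mn}/\epsilon,\ n/\epsilon^{4/3}\}\big).$$

*Proof.* By Lemma 3.1 we may assume positive weights. In both modes $B\le\lceil1/\epsilon\rceil\le2/\epsilon$. Steps (a), (b) and (d) take time $\widetilde O(m+nN+nB)$, because each row of $S$ has one nonzero. Suppose that the preprocessing in step (c) succeeds.

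*General mode.* Let $w_{\min}$ and $w_{\max}$ be the extreme edge weights. A column $x=M^{-1}b$ of $QS$ has $\|x\|_\infty\le1$, so $\|x\|_M^2=x^\top b\le mw_{\max}$. Also $R_i\le n/w_{\min}$. Thus (T2) with $\mu=(\epsilon/8)\sqrt{w_{\min}/(mnw_{\max})}$ gives entrywise error at most $\epsilon/8$. The trial costs

$$\widetilde O(nN+mB)=\widetilde O(m+\sqrt{mn}/\epsilon).$$

*Sampled mode.* The quadratic form $\Psi$ is independent of $S$, and $\mathbb E[SS^\top]=I$. Lemma 4.5 gives

$$\mathbb E\sum_{b=1}^B\Psi(QSe_b)=\sum_{j\in V_L}\Psi(Qe_j)=\widetilde O(n/K).$$

By Theorem 4.6, the expected cost of the trial is

$$\widetilde O\Big(m+\frac n{B\epsilon^2}+nKB+\frac n{K\epsilon^2}\Big)=\widetilde O(m+n/\epsilon^{4/3}).$$

For unit weights, use the mode with the smaller bound.

To obtain a worst-case time bound, stop any trial that exceeds $100$ times its bound above and let it return zero. A trial then gets a fixed entry wrong with probability at most $0.13+0.03<1/4$. The first term is from Theorem 4.2. The second covers the forest sampler, the preprocessing and the time limit. By Hoeffding's inequality, the median is wrong with probability at most $e^{-k/8}$. A union bound over at most $2m^2$ entries proves correctness. The medians are found by sorting the $k$ lists. □

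## 5 Lower Bounds and a Barrier

We now examine how much room for improvement remains.

**Proposition 5.1.** *Let $\epsilon\le1/4$ and $2n+1/(2\epsilon)\le m\le\binom n2$. Suppose an algorithm reads adjacency lists and, with probability at least $2/3$, lists the nonzeros of an entrywise $\epsilon$-approximation of $Q$. Then it needs time $\Omega(m+n/\epsilon)$ on some graph with weights $\pm1$, $n$ unlabeled nodes and at most $m$ edges.*

*Proof.* Join an unlabeled hub $o$ to all other unlabeled nodes by positive edges.

First attach $k=\lfloor1/(2\epsilon)\rfloor$ labeled nodes to the hub. All $nk$ entries of $Q$ equal $1/k\ge2\epsilon$, so all must be listed.

Next attach a single labeled node $j$ instead, and add $m-n\ge m/2$ edges among the unlabeled nodes other than $o$. If all are positive, then $Q_{oj}=1$. If one added edge $\{u,v\}$ is negative, then

$$z^\top Mz\ge z_o^2+(z_o-z_u)^2+(z_o-z_v)^2+(z_u+z_v)^2\ge\tfrac73z_o^2.$$

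Hence $Q_{oj}=(M^{-1})_{oo}\le3/7$. The gap exceeds $2\epsilon$, so the algorithm computes the OR of $m-n$ bits. This requires $\Omega(m)$ queries. □

In this parameter range, Theorem 4.7 is optimal up to logarithmic factors when $m=\widetilde O(n)$ or $\epsilon\ge\sqrt{n/m}$. For weights $\pm1$, it is optimal whenever $\epsilon\ge(n/m)^{3/4}$. The remaining range contains approximate matrix multiplication.

**Proposition 5.2.** *Let $A\in\{\pm1\}^{a\times d}$ and $C\in\{\pm1\}^{d\times s}$ with $d,s\le a$. There is a signed graph with $n=a+d$ and $m=ad+ds$ whose operator has a block $Q^{(1)}$ satisfying*

$$\max_{i,j}\big|2ds\,Q^{(1)}_{ij}-(AC)_{ij}\big|\le\|A\|_2^2/a.$$

*Its weights are $\pm1$ when $s=a$.*

*Proof.* Take three layers of sizes $a,d,s$, with the last layer labeled. Join the first two with weights $A$ and the last two with weights $(a/s)C$. The two unlabeled blocks of $Q$ satisfy $dQ^{(1)}=AQ^{(2)}$ and $2aQ^{(2)}=A^\top Q^{(1)}+(a/s)C$. Hence

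$$2ds\,Q^{(1)}=A(I-\Theta)^{-1}C,\qquad\Theta=A^\top A/(2ad).$$

Since $\|\Theta\|_2\le1/2$, we have $\|(I-\Theta)^{-1}-I\|_2\le2\|\Theta\|_2=\|A\|_2^2/(ad)$. Rows of $A$ and columns of $C$ have norm $\sqrt d$, which gives the claim. □

For uniformly random signs, $\|A\|_2^2=O(a)$ with high probability, and entries of $AC$ have standard deviation $\sqrt d$. Accuracy $\epsilon=\gamma/(2s\sqrt d)$ then recovers $AC$ to entrywise error $\gamma\sqrt d+O(1)$. For constant $\gamma$, the term $\sqrt{mn}/\epsilon$ is $\Theta(ads)$, the cost of schoolbook multiplication. When $a=d=s$, the term $n/\epsilon^{4/3}$ is also $\Theta(a^3)$.

Consequently, time $\widetilde O(m+n/\epsilon^{4/3-c})$ for a constant $c>0$ would multiply random sign matrices to relative error $a^{-\Omega(1)}$ in time $a^{3-\Omega(1)}$, by taking $\gamma=a^{-c/2}$. This is not a lower bound, since fast matrix multiplication accomplishes that task. We know of no method that does so without it; see [20] for related trade-offs.

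## 6 Conclusion

We approximated the whole label propagation operator of a signed graph in time $\widetilde O(m+\sqrt{mn}/\epsilon)$, and in time $\widetilde O(m+n/\epsilon^{4/3})$ for weights $\pm1$. These bounds remove the importance-weight ratio and the trace from the guarantee of Sun and Zhang and lower its exponent of $1/\epsilon$.

The results are theoretical. We have not implemented the algorithm, and its logarithmic factors are large. It remains open whether fast matrix multiplication can close the gap to $m+n/\epsilon$, and whether the same bounds hold for directed graphs.

## References

[1] N. Anari, Y. P. Liu, and T.-D. Vuong. Optimal sublinear sampling of spanning trees and determinantal point processes via average-case entropic independence. *FOCS*, 2022. arXiv:2204.02570.

[2] A. Andoni, J. Chen, R. Krauthgamer, B. Qin, D. P. Woodruff, and Q. Zhang. On sketching quadratic forms. *ITCS*, 2016.

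[3] J. van den Brand, Y. T. Lee, D. Nanongkai, R. Peng, T. Saranurak, A. Sidford, Z. Song, and D. Wang. Bipartite matching in nearly-linear time on moderately dense graphs. *FOCS*, 2020.

[4] M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. *ICALP*, 2002.

[5] G. Cormode and S. Muthukrishnan. An improved data stream summary: the count-min sketch and its applications. *Journal of Algorithms*, 55(1), 2005.

[6] M. Ghadiri, H.-A. Nguyen, and J. Yang. Entrywise approximation for matrix inversion and linear systems. arXiv:2504.19054, 2025.

[7] A. C. Gilbert, Y. Li, E. Porat, and M. J. Strauss. Approximate sparse recovery: optimizing time and measurements. *STOC*, 2010.

[8] K. D. Gremban. *Combinatorial Preconditioners for Sparse, Symmetric, Diagonally Dominant Linear Systems*. PhD thesis, Carnegie Mellon University, 1996.

[9] A. Jambulapati and A. Sidford. Efficient $\widetilde O(n/\epsilon)$ spectral sketches for the Laplacian and its pseudoinverse. *SODA*, 2018.

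[10] M. Keller, Y. Pinchover, and F. Pogorzelski. Optimal Hardy inequalities for Schrödinger operators on graphs. *Communications in Mathematical Physics*, 358, 2018.

[11] R. Kyng and S. Sachdeva. Approximate Gaussian elimination for Laplacians: fast, sparse, and simple. *FOCS*, 2016.

[12] M. Liao, J. Zhou, R.-H. Li, Q. Dai, H. Chen, and G. Wang. Efficient and provable effective resistance computation on large graphs: an index-based approach. *Proceedings of the ACM on Management of Data*, 2(3), 2024.

[13] T. Saranurak and D. Wang. Expander decomposition and pruning: faster, stronger, and simpler. *SODA*, 2019. arXiv:1812.08958.

[14] T. Sarlós, A. A. Benczúr, K. Csalogány, D. Fogaras, and B. Rácz. To randomize or not to randomize: space optimal summaries for hyperlink analysis. *WWW*, 2006.

[15] D. A. Spielman and N. Srivastava. Graph sparsification by effective resistances. *SIAM Journal on Computing*, 40(6), 2011.

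[16] D. A. Spielman and S.-H. Teng. Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. *SIAM Journal on Matrix Analysis and Applications*, 35(3), 2014.

[17] H. Sun and Z. Zhang. Fast estimation for forest matrix of signed graphs. *ICML*, 2026. arXiv:2606.26608.

[18] Y. Sun and Z. Zhang. Fast algorithms for the label propagation operator on signed graphs. *NeurIPS*, 2026.

[19] P. P. Talukdar and W. Cohen. Scaling graph-based semi supervised learning to large number of labels using count-min sketch. *AISTATS*, 2014.

[20] Y. Uffenheimer and O. Weinstein. (Approximate) matrix multiplication via convolutions. arXiv:2510.22193, 2025.

[21] D. B. Wilson. Generating random spanning trees more quickly than the cover time. *STOC*, 1996.

[22] X. Zhou, X. Zhou, Y. Li, and Z. Zhang. Fast leader selection for opinion maximization in signed graphs. *Theoretical Computer Science*, 115817, 2026.

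[23] X. Zhu, Z. Ghahramani, and J. Lafferty. Semi-supervised learning using Gaussian fields and harmonic functions. *ICML*, 2003.

## A Proofs

Throughout this appendix, $G$ has unit weights.

### A.1 Proof of Lemma 4.3

Choose $\phi=c/\log^3(2m)$, with the constant $c$ small enough that (T4) cuts at most half of the edges. Start with the graph induced on $V_U$, and repeat the following round until no edges remain.

First, repeatedly delete any node of current degree below $K/\phi$, moving its remaining edges to $E_0$. Then apply (T4) to what is left, if it is nonempty. Add the subgraph induced by each part with at least two nodes to $\mathcal H$. Keep only the cut edges for the next round.

Each node is deleted at most once, so $|E_0|\le nK/\phi$. There are $O(\log(2m))$ rounds, and the parts in each round are node-disjoint. This gives the running time and the bound on $\sum_H|V(H)|$.

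When (T4) is called, every degree is at least $K/\phi$. Its guarantee for a singleton $A$ shows that each $H$ has minimum degree at least $K$. The guarantee also implies that $H$ has conductance at least $\phi$. Cheeger's inequality then gives (3) with $\lambda=\phi^2/2$.

A call on $m'$ edges fails with probability inverse polynomial in $m'$. The edge counts decrease geometrically and are all at least $1/\phi$. The total failure probability is therefore at most $0.001$ for small enough $c$. □

### A.2 Sampled Matrix-Vector Products

**Lemma A.1.** *Given $z\in\mathbb R^{V_U}$ and $\eta>0$, one can compute a random vector $Mz+\xi$ in time $\widetilde O(nK+\Psi(z)/\eta^2)$ such that $\mathbb E\xi=0$ and*

$$\mathbb E(a^\top\xi)^2\le2\eta^2\sum_H\frac{\mathcal E_H(a)}{\rho_H}\quad\text{for every fixed }a.$$

*Every outcome satisfies $\|Mz+\xi\|_1=O(m\|z\|_\infty)$.*

*Proof.* The matrix $M-\sum_HL_H$ is stored during preprocessing. It has $\widetilde O(nK)$ nonzeros, and we apply it exactly. For each $H$, put $y_v=z_v-\bar z_H$. Then

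$$L_Hz=\sum_{v\in V(H)}y_v\sum_{u\sim_Hv}(e_v-e_u).$$

For each $v$ with $y_v\ne0$, draw $k_v=\lceil\rho_Hd_H(v)y_v^2/\eta^2\rceil$ uniform neighbors $u$ in $H$. All draws are independent. For each draw, add $d_H(v)y_v(e_v-e_u)/k_v$ to the output. This estimate is unbiased and satisfies the $\ell_1$ bound.

The pair $(H,v)$ contributes variance at most

$$\frac{d_H(v)y_v^2}{k_v}\sum_{u\sim_Hv}(a_v-a_u)^2\le\frac{\eta^2}{\rho_H}\sum_{u\sim_Hv}(a_v-a_u)^2$$

in direction $a$. Summing over $v$ and $H$ gives the variance bound. By (3), the total number of draws is at most $\sum_H|V(H)|+\Psi(z)/(\lambda\eta^2)$. □

### A.3 Contraction in a Green-Weighted Seminorm

Set

$$\Lambda=1+\ln(1+n/r),\qquad\theta=\frac1{48\sqrt\Lambda}.$$

Use (T3) to replace each $H$ separately by a sparsifier $\widetilde H$ with $(1-\theta)L_H\preceq L_{\widetilde H}\preceq(1+\theta)L_H$. Define

$$\widetilde M=M+\sum_H(L_{\widetilde H}-L_H),\qquad Z=\widetilde M^{-1},\qquad T=I-ZM=Z(\widetilde M-M).$$

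The matrix $\widetilde M$ is the grounded Laplacian of a graph on $V_U\cup\{\partial\}$, whose edge weights we denote by $\widetilde w$. It has $\widetilde O(nK)$ nonzeros, and $(1-\theta)M\preceq\widetilde M\preceq(1+\theta)M$. The matrix $T$ is self-adjoint in the $M$-inner product, with eigenvalues of modulus at most $\theta/(1-\theta)$. Hence

$$\|Tz\|_M\le\tfrac14\|z\|_M.\tag{7}$$

Fix $i\in V_U$. The following objects are used only in the analysis. Put $h_u=Z_{iu}+2r$ for $u\in V_U$, $h_\partial=2r$, and $\omega_H=\min_{u\in V(H)}h_u$.

Resistances for $\widetilde M$ lie between $2/3$ and $2$ times those for $M$. Lemma 3.2, applied to $\widetilde M$, gives $2r\le h_u\le2R_u+2r$. Together with (4), it also gives $|h_u-h_v|\le2r$ for $u,v\in V(H)$. Using (5), we obtain

$$\omega_H\le h_u\le2\omega_H\ \ (u\in V(H)),\qquad\omega_H\le2\rho_H.\tag{8}$$

If $i\in V(H)$, we also have

$$\omega_H\ge h_i/2\ge R_i/3+r\ge\rho_H/12.\tag{9}$$

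Define the seminorms

$$\|z\|_+^2=\tfrac12z_i^2+\sum_H\omega_H\,\mathcal E_{\widetilde H}(z),\qquad\|z\|_-^2=\sum_H\omega_H^{-1}\,\mathcal E_{\widetilde H}(z).$$

Call a vector $\xi$ *$q$-bounded* if $|a^\top\xi|\le q\|a\|_-$ for all $a$.

**Lemma A.2.** *If $\xi$ is $q$-bounded, then $\|T^kZ\xi\|_+\le4^{-k}\sqrt{32\Lambda}\,q$ for every $k\ge0$.*

*Proof.* We first treat $k=0$. All values of $h$ lie in $[2r,2n+2r]$. On this interval, let

$$f(t)=t\Big(2-\frac{\ln(t/2r)}\Lambda\Big).$$

Then $t\le f(t)\le2t$, $1\le f'(t)\le2$ and $f''(t)=-1/(\Lambda t)$. Put $p_u=f(h_u)$ and $z=Z\xi$, and let $pz$ denote the entrywise product.

For an edge $e=\{u,v\}$ with a fixed orientation, write $\nabla_ez=z_u-z_v$ and $\bar z_e=(z_u+z_v)/2$. We have

$$\nabla_e(pz)=\bar p_e\nabla_ez+\bar z_e\nabla_ep,\qquad\bar z_e\nabla_ez=\tfrac12\nabla_e(z^2).$$

Since $z_\partial=0$, summation by parts gives

$$J:=(pz)^\top\widetilde Mz=\sum_e\widetilde w_e\,\bar p_e(\nabla_ez)^2+\frac12\sum_{u\in V_U}z_u^2\sum_{v}\widetilde w_{uv}(p_u-p_v),\tag{10}$$

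where $v$ ranges over $V_U\cup\{\partial\}$. By Taylor's theorem,

$$p_u-p_v=f'(h_u)(h_u-h_v)+\frac{(h_u-h_v)^2}{2\Lambda t_{uv}}$$

for some $t_{uv}$ between $h_u$ and $h_v$.

We have $\sum_v\widetilde w_{uv}(h_u-h_v)=(\widetilde MZe_i)_u=\mathbb I(u=i)$. The first-order terms therefore contribute $f'(h_i)z_i^2/2\ge z_i^2/2$ to (10). All other terms are nonnegative. On edges of $\widetilde H$, (8) gives $\bar p_e\ge\omega_H$ and $t_{uv}\le2\omega_H$. Keeping only these edges and using $(z_u^2+z_v^2)/2\ge\bar z_e^2$, we obtain

$$J\ge\|z\|_+^2+\frac\Gamma{4\Lambda},\qquad\Gamma:=\sum_H\frac1{\omega_H}\sum_{e\in E(\widetilde H)}\widetilde w_e\,\bar z_e^2(\nabla_eh)^2.\tag{11}$$

On the same edges, $\bar p_e\le4\omega_H$ and $|\nabla_ep|\le2|\nabla_eh|$. Hence

$$(\nabla_e(pz))^2\le32\,\omega_H^2(\nabla_ez)^2+8\,\bar z_e^2(\nabla_eh)^2.$$

Summing, and using (11) and $\Lambda\ge1$, gives

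$$\|pz\|_-^2\le32\|z\|_+^2+8\Gamma\le32\Lambda J.$$

On the other hand, $J=(pz)^\top\xi\le q\|pz\|_-\le q\sqrt{32\Lambda J}$. Therefore $\|z\|_+^2\le J\le32\Lambda q^2$, which is the case $k=0$.

Now put $\xi'=(\widetilde M-M)z$, so that $TZ\xi=Z\xi'$. For each $H$ we have $\pm(L_{\widetilde H}-L_H)\preceq2\theta L_{\widetilde H}$. By Cauchy–Schwarz, every $a$ satisfies

$$|a^\top\xi'|\le2\theta\sum_H\sqrt{\mathcal E_{\widetilde H}(a)\,\mathcal E_{\widetilde H}(z)}\le2\theta\|a\|_-\|z\|_+\le2\theta\sqrt{32\Lambda}\,q\|a\|_-\le\frac q4\|a\|_-.$$

Thus $\xi'$ is $(q/4)$-bounded, and induction on $k$ completes the proof. □

The dual form of this estimate matches the variance bound of Lemma A.1. For a vector $c$, define

$$\mathcal V_k(c)=\sum_H\rho_H^{-1}\,\mathcal E_H\big((T^kZ)^\top c\big).$$

For an edge $e$ of $H$, let $R_e^H$ be its effective resistance within $H$.

**Lemma A.3.** *For every $k\ge0$, every $i\in V_U$, and every edge $e=\{u,v\}$ of a graph $H\in\mathcal H$,*

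$$\mathcal V_k(e_i)\le256\,\Lambda\,16^{-k},\qquad\mathcal V_k(e_u-e_v)\le3072\,\Lambda\,16^{-k}\,R_e^H/\rho_H.$$

*Proof.* Suppose that, for some choice of the base node $i$, we have $(c^\top z)^2\le\tau\|z\|_+^2$ for all $z$. Put $a=(T^kZ)^\top c$ and $\xi=\sum_H\omega_H^{-1}L_{\widetilde H}\,a$. By Cauchy–Schwarz, $\xi$ is $\|a\|_-$-bounded. Lemma A.2 gives

$$\|a\|_-^2=a^\top\xi=c^\top T^kZ\xi\le4^{-k}\sqrt{32\Lambda\tau}\,\|a\|_-.$$

Since $\mathcal E_H\le2\mathcal E_{\widetilde H}$, and $\rho_H^{-1}\le2\omega_H^{-1}$ by (8), it follows that

$$\mathcal V_k(c)\le4\|a\|_-^2\le128\,\Lambda\tau\,16^{-k}.$$

For $c=e_i$, we may take $\tau=2$. For $c=e_u-e_v$, choose $u$ as the base node. By (9),

$$(z_u-z_v)^2\le R_e^H\,\mathcal E_H(z)\le\frac{2R_e^H}{\omega_H}\|z\|_+^2\le\frac{24R_e^H}{\rho_H}\|z\|_+^2,$$

so we may take $\tau=24R_e^H/\rho_H$. □

### A.4 Proof of Theorem 4.6

**Preprocessing.** Compute the decomposition of Lemma 4.3, the numbers $\rho_H$, the sparsifiers $\widetilde H$, and the preconditioner (T2) for $\widetilde M$. Since $\theta^{-2}=\widetilde O(1)$, this takes time $\widetilde O(m)$. It succeeds with probability at least $0.99$, and we condition on a successful outcome.

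**Iteration.** Let $x=Qy=M^{-1}b$ and $\rho=4(n+r)$. By $R_i\le n$ and (5), every $z$ satisfies

$$z_i^2\le\rho\|z\|_M^2,\qquad\Psi(z)\le\rho\|z\|_M^2.\tag{12}$$

Also $\|x\|_M^2=x^\top b\le m$. Set

$$\eta=\frac\gamma{40\sqrt\Lambda},\qquad\ell=\Big\lceil\log_2\frac{\sqrt{\rho m}}\eta\Big\rceil,\qquad\eta_t=2^{\ell-t}\eta.$$

Start from $x^{(0)}=0$. For $t=1,\dots,\ell$, apply Lemma A.1 to $x^{(t-1)}$ with parameter $\eta_t$ and fresh randomness, obtaining $Mx^{(t-1)}+\xi_t$. Then use (T2) to compute

$$x^{(t)}=x^{(t-1)}+Z\big(b-Mx^{(t-1)}-\xi_t\big)+\zeta_t,$$

where the solver error satisfies $\|\zeta_t\|_M\le\eta/\sqrt\rho$. Return $\widehat x=x^{(\ell)}$.

The entries of $Z$ are at most $2n$. With the $\ell_1$ bound of Lemma A.1, this shows that in every outcome all iterates and right-hand sides have norm at most $(2m)^{O(\ell)}$. The required relative accuracy $\mu$ thus has $\log(1/\mu)=\widetilde O(1)$, and each call to (T2) takes time $\widetilde O(nK)$.

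**Accuracy.** Unrolling the recurrence gives $x^{(t)}-x=\Delta_t-\nu_t$, where

$$\Delta_t=-T^tx+\sum_{s=1}^tT^{t-s}\zeta_s,\qquad\nu_t=\sum_{s=1}^tT^{t-s}Z\xi_s.$$

By (7) and the choice of $\ell$, every outcome satisfies

$$\sqrt\rho\,\|\Delta_t\|_M\le4^{-t}2^\ell\eta+\tfrac43\eta\le3\eta_t.\tag{13}$$

Each $\xi_s$ has mean zero given the earlier steps, so the terms of $\nu_t$ are uncorrelated. The variance bound of Lemma A.1 does not depend on the vector being multiplied. Hence, for every fixed $c$,

$$\mathbb E(c^\top\nu_t)^2\le2\sum_{s=1}^t\eta_s^2\,\mathcal V_{t-s}(c)=2\eta_t^2\sum_{k=0}^{t-1}4^k\,\mathcal V_k(c).\tag{14}$$

For $c=e_i$, Lemma A.3 bounds this by $2\cdot256\cdot\frac43\,\Lambda\eta_t^2\le683\,\Lambda\eta_t^2$. Combining it with (12) and (13) at $t=\ell$ gives

$$\mathbb E(\widehat x_i-x_i)^2\le18\eta^2+1366\,\Lambda\eta^2\le\gamma^2.$$

**Running time.** Apply (14) and Lemma A.3 to $c=e_u-e_v$ for every edge of every $H$. Foster's identity $\sum_{e\in E(H)}R_e^H=|V(H)|-1$ gives

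$$\mathbb E\,\Psi(\nu_t)\le O(\Lambda\eta_t^2)\sum_H\sum_{e\in E(H)}R_e^H=\widetilde O(n)\,\eta_t^2.$$

By (12) and (13), $\Psi(\Delta_t)\le9\eta_t^2$. Since $\Psi$ is a positive semidefinite quadratic form,

$$\mathbb E\,\Psi(x^{(t)})\le3\Psi(x)+\widetilde O(n)\,\eta_t^2.$$

Finally, $\eta_{t-1}=2\eta_t$ and $\eta_t\ge\eta$. The expected cost of step $t$ is therefore

$$\widetilde O\big(nK+\mathbb E\,\Psi(x^{(t-1)})/\eta_t^2\big)=\widetilde O\big(nK+\Psi(x)/\gamma^2\big).$$

There are $\ell=\widetilde O(1)$ steps, which proves the theorem. □
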